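# A sharp threshold for estimating the number of directions of extremes in high-dimensional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The directions in which a heavy-tailed random vector is extreme can be counted by information criteria based on sparse regular variation. Butsch and Fasen-Hartmann proved consistency of such criteria when the extreme directions are fixed and the bias directions are either equally frequent or observed a bounded number of times. We construct a rank-based criterion that needs none of these restrictions. Under a condition of hidden regular variation type, it recovers the whole set of extreme directions, even if their number grows almost linearly in the sample size and some of them are rarer than bias directions. With $k$ extreme observations, it suffices that every extreme direction has weight at least $a\log(k)/k$, where $a$ exceeds an explicit constant. This constant is sharp: below it, no estimator of the number of directions is consistent. It is attained without knowledge of any model parameter. In contrast, no function of the counts used by the earlier criteria is consistent over the model once the weights may tend to zero.

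## 1. Introduction

A first question in multivariate extreme value analysis is which groups of variables can be large together. In dimension $d$ there are $2^d-1$ groups, while only the $k$ largest of $n$ observations are informative. The usual model is a *regularly varying* vector $\boldsymbol X\in\mathbb R_+^d$. This means that, weakly,

$$
\mathbb P\big((\|\boldsymbol X\|/t,\ \boldsymbol X/\|\boldsymbol X\|)\in\cdot\ \big|\ \|\boldsymbol X\|>t\big)\longrightarrow \mathbb P\big((Y,\boldsymbol\Theta)\in\cdot\big),\qquad t\to\infty, \tag{1.1}
$$

where $Y$ is Pareto$(\alpha)$ and independent of the spectral vector $\boldsymbol\Theta$.

Several methods look for the faces of the simplex that carry $\boldsymbol\Theta$. Goix et al. [9] threshold the empirical masses of thickened faces, and Mourahib et al. [15] penalize a parametric mixture. Chiapino et al. [7] and Simpson et al. [17] use Hill-type statistics [10] to estimate hidden tail indices in the sense of [11, 16]. Chen et al. [6] study the related problem of grouping many variables by their tail indices.

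Meyer and Wintenberger [13, 14] project the $k$ largest observations onto the simplex and count how often each face is hit. Besides the $s^*$ extreme directions, these counts show spurious *bias directions*, which they remove by an AIC. Butsch and Fasen-Hartmann [3] added the criteria BICU, BICL, QAIC and MSEIC. Their main results, Theorems 3.8 and 5.5, state that the QAIC and both BICs are weakly consistent for $s^*$. These results concern a fixed distribution. Their Assumption A requires that some bias direction is observed, and that all observed bias counts are asymptotically normal around one common value.

The closest later work, by the same authors [4], lets the dimension grow. There $s^*$ is still fixed, each extreme direction receives a positive fraction of the $k$ observations, and the largest bias count converges to a constant. Unbounded bias counts are set aside in [4, Remark 2.2(e)].

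In this paper $d$, $s^*$ and the weights of the extreme directions may depend on $n$, and the bias counts may be unequal and unbounded. Suppose that there are at most $k^{\sigma+o(1)}$ extreme directions and at most $k^{\tau+o(1)}$ expected exceedances in bias directions. Suppose also that the bias directions have tail index at least $\alpha/\eta$ with $\eta<1$. Put

$$
c(\sigma,\tau,\eta):=\inf_{0<t<1}\frac{t\sigma+(1-t)\tau}{t\,\{1-\eta(1-t+t\eta)^{-1/t}\}}. \tag{1.2}
$$

For extreme directions of weight at least $a\log(k)/k$, we prove the following.

- If $a>c(\sigma,\tau,\eta)$, a single procedure, which uses none of $a,\sigma,\tau,\eta,\alpha$, recovers the set of extreme directions with probability tending to one (Theorem 4.2).
- If $a<c(\sigma,\tau,\eta)$ and $\sigma,\tau\le1$, every estimator of $s^*$ is wrong with probability tending to one for some sequence of distributions in the model (Theorem 5.1).
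- The five earlier criteria can all fail for a fixed bivariate distribution in the model. No function of their counts can handle weights tending to zero, however slowly (Proposition 5.2).

For example, with independent standard Pareto coordinates we recover $s^*=d$ directions for $d$ as large as $n/\log^4 n$. Our assumption is not nested with those of [3, 4]. For a fixed distribution, however, Corollary 4.3(c) gives an estimator that is consistent whenever the QAIC is, and also in cases where all five criteria fail.

The idea of recognizing a direction by its hidden tail index is taken from [7, 17]. The constant (1.2) comes from a Chernoff–Hellinger divergence, which Abbe and Sandon [1] showed to govern exact recovery in block models; see [5] for sharp thresholds in Gaussian variable selection. Comparing candidates pairwise on held-out data is also a classical device [8].

**Structure of the paper.** Section 2 describes the extreme directions and states the assumption. Section 3 introduces the criterion, and Section 4 chooses its parameters from the data and contains the main theorem. The lower bounds are in Section 5, and Section 6 concludes. All proofs are in the appendix.

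**Notation.** We use the $L_1$-norm $\|\cdot\|$, and $\mathbb S_+^{d-1}$ is the simplex. A direction is a non-empty set $\beta\subseteq\{1,\dots,d\}$. The vector $\boldsymbol e(\beta)$ has entries $1/|\beta|$ on $\beta$ and $0$ elsewhere. Throughout, $k=k_n\to\infty$, $k/n\to0$ and $L:=\log k$. "With high probability" means with probability tending to one.

## 2. Preliminaries

For each $n$ we observe independent copies $\boldsymbol X_1,\dots,\boldsymbol X_n$ of a vector $\boldsymbol X$ that satisfies (1.1) and for which $\bar F(t):=\mathbb P(\|\boldsymbol X\|>t)$ is continuous. The distribution of $\boldsymbol X$, including $d$, may depend on $n$.

### 2.1. Sparse regular variation and extreme directions

Let $\pi$ be the Euclidean projection onto $\mathbb S_+^{d-1}$, and let $C_\beta$ be the set of points of the simplex with support $\beta$. The angular limit under sparse regular variation is $\boldsymbol Z=\pi(Y\boldsymbol\Theta)$. As in [3], the set of *extreme directions* and its size are

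$$
\mathcal S:=\{\beta:\mathbb P(\boldsymbol Z\in C_\beta)>0\},\qquad s^*:=|\mathcal S|.
$$

We call every other direction a *bias direction*, whether or not it is observed. The criteria of [3, 4, 14] are functions of the counts

$$
T_n(C_\beta,k):=\#\{i:\|\boldsymbol X_i\|>\widehat u,\ \pi(\boldsymbol X_i/\widehat u)\in C_\beta\},
$$

where $\widehat u$ is the $(k+1)$-th largest norm. We work instead with the scaled gaps

$$
W_\beta(\boldsymbol x):=|\beta|\Big(\min_{j\in\beta}x_j-\max_{j\notin\beta}x_j\Big)_+,\qquad \max\emptyset:=0 .
$$

They identify the same directions. Part (c) of the next lemma can also be read off from [13, Proposition 2].

**Lemma 2.1.**

(a) *We have $\sum_\beta W_\beta(\boldsymbol x)=\|\boldsymbol x\|$, and at most $d$ terms are non-zero.*

(b) *As $t\to\infty$, $\mathbb P(W_\beta(\boldsymbol X)>t)/\bar F(t)\to q_\beta:=\mathbb E[W_\beta(\boldsymbol\Theta)^\alpha]\le1$.*

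(c) *We have $q_\beta>0$ if and only if $\beta\in\mathcal S$. If $\alpha=1$, then $q_\beta=\mathbb P(\boldsymbol Z\in C_\beta)$.*

We call $q_\beta$ the *weight* of $\beta$.

### 2.2. Bias directions and the assumption

For $x\in(0,1)$ let

$$
u(x):=\max\{t:\bar F(t)=x\},\qquad F_\beta(x):=\mathbb P(W_\beta(\boldsymbol X)>u(x)).
$$

Then $F_\beta$ is left-continuous, $F_\beta(x)\le x$, and $F_\beta(x)/x\to q_\beta$ as $x\to0$.

**Assumption H$(a,\sigma,\tau,\eta)$.** *Let $a>0$, $\sigma,\tau\ge0$ and $\eta\in(0,1)$. There is a sequence $\varepsilon_n\to0$ such that the following holds for large $n$.*

(H1) *Every $\beta\in\mathcal S$ satisfies $q_\beta\ge aL/k$ and*
$$
\Big|\frac{F_\beta(x)}{q_\beta x}-1\Big|\le\varepsilon_n\qquad\text{for }0<x\le\frac{aL}{nq_\beta}.
$$

(H2) *Every $\beta\notin\mathcal S$ satisfies*
$$
F_\beta(xy)\le(1+\varepsilon_n)\,y^{1/\eta}F_\beta(x)\qquad\text{for }0<x\le k/n,\ 0<y\le1 .
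$$

(H3) *We have $s^*\le k^{\sigma+\varepsilon_n}$ and $b_n:=n\sum_{\beta\notin\mathcal S}F_\beta(k/n)\le k^{\tau+\varepsilon_n}$.*

**Remark 2.2.**

(a) Condition (H1) asks an extreme direction to be in its limiting regime only over its own $aL$ largest expected exceedances. No rate of convergence is required.

(b) Condition (H2) is a one-sided Potter bound. It compares each bias direction only with itself. Bias directions may therefore have different tail indices, may outnumber extreme directions at level $k$, or may be absent.

(c) If $\alpha\ge1$, then $\sum_\beta q_\beta\le1$, so (H1) gives the first part of (H3) with $\sigma=1$. By Lemma 2.1(a), the second part holds with $\tau=1$ if either $d$ or $\mathbb E[\|\boldsymbol X\|/u\mid\|\boldsymbol X\|>u]$ at $u=u(k/n)$ is $k^{o(1)}$. There is no other restriction on $d$.

### 2.3. The critical constant

For $t\in(0,1)$ and $\mu>0$ put

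$$
m(t):=\eta(1-t+t\eta)^{-1/t},\qquad \Psi(t):=t(1-m(t)),\qquad f_\mu(y):=\frac\mu\eta\,y^{1/\eta-1},
$$

$$
D(t,\mu):=\int_0^1\big(t+(1-t)f_\mu(y)-f_\mu(y)^{1-t}\big)\,\mathrm dy .
$$

Thus $\Psi$ is the denominator in (1.2). The function $D$ is the Chernoff–Hellinger divergence of order $t$ between the constant intensity of an extreme direction and the intensity $f_\mu$ of a bias direction.

**Lemma 2.3.** *We have $\Psi(t)=D(t,m(t))=\min_{\mu>0}D(t,\mu)>0$, and $\Psi(t)\to0$ as $t\to0$ or $t\to1$. Moreover,*

$$
c(\sigma,\tau,\eta)\le(\sigma+\tau)\Big(\frac{1+\eta}{1-\eta}\Big)^2,\qquad c(0,\tau,\eta)=\frac{\tau}{1/\eta-1+\log\eta}.
$$

## 3. Hill information criterion

### 3.1. The criterion for the threshold

We rank the gaps among the norms:

$$
R_{\beta,i}:=\#\{j\le n:\|\boldsymbol X_j\|\ge W_\beta(\boldsymbol X_i)\}\ge1 .
$$

For $h\in(0,1)$ and $l\in\{1,\dots,k\}$ define

$$
G_\beta(l,h):=\sum_{i=1}^n\Big(\log\frac l{R_{\beta,i}}-h\Big)\mathbf 1\{R_{\beta,i}\le l\},\qquad G_\beta(h):=\max_{1\le l\le k}G_\beta(l,h).
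$$

To interpret these scores, model the values $R_{\beta,i}/l\le1$ by the density $\gamma y^{\gamma-1}$. Extreme directions correspond to $\gamma=1$ and bias directions to $\gamma\ge1/\eta$. The log-likelihood ratio of $\gamma_1$ against $\gamma_0>\gamma_1$ equals $(\gamma_0-\gamma_1)G_\beta(l,h)$ with $h=\log(\gamma_0/\gamma_1)/(\gamma_0-\gamma_1)$.

The maximum over $l$ selects a threshold for each direction separately, so $k$ is only an upper limit. At most $kd$ pairs $(\beta,i)$ have $R_{\beta,i}\le k$, and no search over all directions is needed.

### 3.2. The criterion for the number of directions

**Definition 3.1.** Let $G_{(1)}(h)\ge G_{(2)}(h)\ge\cdots$ be the ordered scores and let $\kappa>0$. The *Hill information criterion* is

$$
\operatorname{HIC}_{k}(s):=-\sum_{j=1}^sG_{(j)}(h)+\kappa\,s\log k,\qquad s=0,\dots,2^d-1 .
$$

Its smallest minimizer is the size of the selected set $\widehat{\mathcal S}(h,\kappa):=\{\beta:G_\beta(h)>\kappa L\}$.

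The selected set decreases in both $h$ and $\kappa$. Consider the following two conditions:

$$
e^{-\theta h}<1-\theta\eta\quad\text{and}\quad\theta\kappa>\tau\qquad\text{for some }\theta\in(0,1/\eta), \tag{3.1}
$$

$$
a\Big(1-\frac{e^{\nu h}}{1+\nu}\Big)>\sigma+\nu\kappa\qquad\text{for some }\nu>0. \tag{3.2}
$$

**Theorem 3.2.**

(a) *Under (H2), (H3) and (3.1), $\mathbb P(\widehat{\mathcal S}(h,\kappa)\subseteq\mathcal S)\to1$.*

(b) *Under (H1), (H3) and (3.2), $\mathbb P(\widehat{\mathcal S}(h,\kappa)\supseteq\mathcal S)\to1$.*

(c) *If $a>c(\sigma,\tau,\eta)$, the pairs $(h,\kappa)\in(0,1)\times(0,\infty)$ satisfying (3.1) and (3.2) form a non-empty open set.*

## 4. Data-driven choice of the parameters

The admissible pairs $(h,\kappa)$ depend on the unknown model parameters. We therefore compute the selected sets over a grid. Two of these sets can be compared by testing a single direction on which they differ. Only a few tests are needed in total, so a vanishing fraction of the sample suffices for them and the constant is not affected.

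**Definition 4.1.** Let $g=g_n\ge2$ be integers with $g\to\infty$ and $g^3=o(L)$. Use the first $n_1:=\lfloor n/g\rfloor$ observations for validation and the other $n_2:=n-n_1$ for training. Put $k_2:=\lfloor kn_2/n\rfloor$.

1. From the training sample, with $k_2$ in place of $k$, compute the *candidates* $\widehat{\mathcal S}(h,\kappa)$ for $h\in\{1/g,\dots,(g-1)/g\}$ and $\kappa\in\{1/g,2/g,\dots,g\}$.
2. For each ordered pair $(A,B)$ of candidates with $A\setminus B\ne\emptyset$, the *witness* is the direction in $A\setminus B$ with the most training ranks $R_{\beta,i}\le k_2$. Ties are broken in a fixed order.
3. For a witness $\beta$, let $R'_{(1)}\le R'_{(2)}\le\cdots$ be its ordered ranks computed within the validation sample. Call $\beta$ *confirmed* if
$$
\frac g4\,R'_{(g)}\le R'_{(g^2)}\le\frac k{2g}. \tag{4.1}
$$
4. Let $\widehat{\mathcal S}_n^*$ be a candidate of smallest size among those containing all confirmed witnesses, and put $\widehat s_n^*:=|\widehat{\mathcal S}_n^*|$.

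Step 4 is well defined because $\widehat{\mathcal S}(1/g,1/g)$ contains every candidate. The following is our main result.

**Theorem 4.2.** *Suppose Assumption H$(a,\sigma,\tau,\eta)$ holds with $a>c(\sigma,\tau,\eta)$. Then*

$$
\lim_{n\to\infty}\mathbb P(\widehat{\mathcal S}_n^*=\mathcal S)=1,\qquad\text{and in particular}\qquad\lim_{n\to\infty}\mathbb P(\widehat s_n^*=s^*)=1 .
$$

We now specialize to a fixed distribution, the setting of [3]. Let $T_1\ge\dots\ge T_{\widehat r}$ be the non-zero counts $T_n(C_\beta,k)$. Up to terms free of $s$, the QAIC is

$$
\operatorname{QAIC}_k(s)=\sum_{j\le s}\log\frac{T_j}k+(\widehat r-s)\log\frac{\sum_{j>s}T_j}{(\widehat r-s)k}+s,\qquad 1\le s\le\widehat r, \tag{4.2}
$$

where the middle term is zero for $s=\widehat r$. Denote its minimizer by $\widehat s_n^{\,Q}$.

**Corollary 4.3.** *Suppose the distribution of $\boldsymbol X$ does not depend on $n$. Let $k_n\to\infty$ be any sequence with $k_n/n\to0$.*

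(a) *Without further assumptions, $\mathbb P(\widehat{\mathcal S}_n^*\supseteq\mathcal S)\to1$.*

(b) *Suppose that for some $\alpha'>\alpha$, with $0/0:=0$,*
$$
\limsup_{t\to\infty}\frac{\mathbb P(W_\beta(\boldsymbol X)>ty)}{\mathbb P(W_\beta(\boldsymbol X)>t)}\le y^{-\alpha'}\qquad\text{for all }y>1,\ \beta\notin\mathcal S. \tag{4.3}
$$
*Then $\mathbb P(\widehat{\mathcal S}_n^*=\mathcal S)\to1$.*

(c) *The estimator $\min(\widehat s_n^*,\widehat s_n^{\,Q})$ is consistent whenever the QAIC is, in particular under Assumption A of [3]. It is also consistent if (4.3) holds and $\mathbb P(\widehat r>s^*)\to1$.*

Condition (4.3) holds if each bias gap is bounded, has a rapidly varying tail, or has a regularly varying tail of index larger than $\alpha$. The last case arises under hidden regular variation, with such an index, on the cone $\{W_\beta>0\}$.

**Example 4.4.** Let $\boldsymbol X$ have $d$ independent Pareto$(1)$ coordinates, so that $\mathcal S$ consists of the $d$ singletons. If $k=o(n/\log^2n)$ and $2\le d\le k/(19\log k)$, then Assumption H$(19,1,1,\eta)$ holds for every $\eta\in(1/2,1)$. By Lemma 2.3, $c(1,1,\eta)<19$ for $\eta$ close to $1/2$, so Theorem 4.2 applies. The choice $k=\lfloor n/\log^{5/2}n\rfloor$ allows $s^*=d=\lfloor n/\log^4n\rfloor$.

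## 5. Lower bounds

### 5.1. Arbitrary estimators

The constant in Theorem 4.2 cannot be lowered. This remains true for estimators that use the whole sample, know the model parameters and estimate only $s^*$.

**Theorem 5.1.** *Let $\sigma,\tau\in[0,1]$, $\eta\in(0,1)$, $0<a<c(\sigma,\tau,\eta)$ and $d_n\ge\log_2k_n$. For every sequence of estimators $\widehat s_n$ there are distributions on $\mathbb R_+^{d_n}$ with $\alpha=1$ that satisfy Assumption H$(a,\sigma,\tau,\eta)$ and for which*

$$
\lim_{n\to\infty}\mathbb P(\widehat s_n=s^*)=0 .
$$

### 5.2. Estimators based on the counts

The next result shows that the earlier criteria need their restrictions. By part (b), a different penalty or likelihood for the counts would not give Theorem 4.2.

**Proposition 5.2.** *Let $d=2$.*

(a) *There is a fixed distribution satisfying (4.3) with the following property. Whenever $k^2/(n\log k)\to\infty$, with high probability $\widehat r>s^*$ and each of AIC, BICU, BICL, QAIC and MSEIC overestimates $s^*$.*

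(b) *Let $q_n\to0$ and $kq_n/\log k\to\infty$. There are two sequences of distributions satisfying Assumption H$(a,0,1,1/2)$ for every $a>0$, the first with $s^*=2$ and smallest weight $q_n$, the second with $s^*=1$. The total variation distance between their laws of $(T_n(C_\beta,k))_\beta$ tends to zero.*

## 6. Conclusion

Under Assumption H with $\sigma,\tau\le1$, consistent estimation of the number of extreme directions has a sharp threshold at the weight $c(\sigma,\tau,\eta)\log(k)/k$. Identifying the directions themselves has the same threshold, and adaptation to the model parameters does not change it. The gain over the earlier criteria comes from using the ranks of the exceedances in addition to their number.

The boundary case $a=c(\sigma,\tau,\eta)$ remains open. Our results are asymptotic, and $g_n$ grows very slowly. For moderate samples, Definition 3.1 with a fixed pair $(h,\kappa)$ is the more practical version. We have not studied its finite-sample calibration.

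## Appendix A. Proofs

### A.1. Proofs of Section 2

**Proof of Lemma 2.1.** (a) Order the coordinates as $x_{(1)}\ge\dots\ge x_{(d)}\ge x_{(d+1)}:=0$. The non-zero gaps are the non-zero numbers among $j(x_{(j)}-x_{(j+1)})$, $j\le d$. These sum to $\|\boldsymbol x\|$.

(b) The function $W_\beta$ is continuous, homogeneous and bounded by the norm, and $\mathbb P(YW_\beta(\boldsymbol\Theta)=1)=0$. By (1.1), the ratio converges to $\mathbb P(YW_\beta(\boldsymbol\Theta)>1)=q_\beta$.

(c) For $0<t<\|\boldsymbol x\|$, the vector $\pi(\boldsymbol x/t)$ has entries $(x_j-z)_+/t$, where $z>0$ solves $\sum_j(x_j-z)_+=t$. It lies in $C_\beta$ exactly when $\max_{j\notin\beta}x_j\le z<\min_{j\in\beta}x_j$. On this range the sum has slope $-|\beta|$ in $z$. The corresponding values of $t$ therefore form an interval of length $W_\beta(\boldsymbol x)$. Apply this with $\boldsymbol x=\boldsymbol\Theta$ and $t=1/Y$, which has the positive density $\alpha t^{\alpha-1}$ on $(0,1)$. ∎

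**Proof of Lemma 2.3.** Integration gives

$$
D(t,\mu)=t+(1-t)\mu-\mu^{1-t}m(t)^t .
$$

By the weighted arithmetic–geometric mean inequality, this is at least $\Psi(t)$, with equality at $\mu=m(t)$. The same inequality gives $\eta^t<1-t+t\eta$, so $0<m(t)<1$. Since $m(1)=1$, both limits of $\Psi$ are zero. The upper bound on $c$ is the value of the ratio in (1.2) at $t=1/2$.

Each $D(\cdot,\mu)$ is concave, so $\Psi$ is concave. Hence $\Psi(t)/(1-t)$ increases to $-\Psi'(1)=1/\eta-1+\log\eta$, which gives $c(0,\tau,\eta)$. ∎

### A.2. Proofs of Section 3

Put $U_i:=\bar F(\|\boldsymbol X_i\|)$ and $V_{\beta,i}:=\bar F(W_\beta(\boldsymbol X_i))\ge U_i$. The $U_i$ are independent and uniform on $(0,1)$, and $\mathbb P(V_{\beta,i}<x)=F_\beta(x)$. Almost surely no sample norm lies in a closed interval of constancy of $\bar F$, and then

$$
R_{\beta,i}=\#\{j:U_j\le V_{\beta,i}\}.
$$

For $\delta>0$ and $1\le J\le n$, let $E(n,\delta,J)$ be the event that $\min_jU_j\ge1/(nJ)$ and

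$$
e^{-\delta}nv<\#\{j:U_j\le v\}<e^\delta nv\qquad\text{for all }v\in[J/n,1].
$$

The process $v\mapsto\#\{j:U_j\le v\}/(nv)$ is a reverse martingale (see [18]) with mean one, and its variance at $v=J/n$ is at most $1/J$. Doob's inequality gives

$$
\mathbb P(E(n,\delta,J)^c)\le J^{-1}\big(1+(1-e^{-\delta})^{-2}\big). \tag{A.1}
$$

On this one event we compare all scores with the sums of independent terms

$$
\Gamma_\beta(x,h):=\sum_{i=1}^n\Big(\log\frac x{V_{\beta,i}}-h\Big)\mathbf 1\{V_{\beta,i}<x\}.
$$

**Lemma A.1.** *Let $0<\delta<h/3$, $J:=\sqrt L$ and $\Delta:=2e^\delta J\log J$. On $E(n,\delta,J)$ the following holds for all $\beta$, all integers $l\ge e^\delta J$ and all $x\in[J/n,1)$.*

(i) *If $e^\delta\le l/(nx)\le e^{2\delta}$, then $G_\beta(l,h)\le\Gamma_\beta(x,h-3\delta)+\Delta$.*

(ii) *If $e^{-2\delta}\le l/(nx)\le e^{-\delta}$, then $G_\beta(l,h)\ge\Gamma_\beta(x,h+3\delta)-\Delta$.*

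**Proof.** We compare the $i$-th terms and write $R=R_{\beta,i}$ and $V=V_{\beta,i}$. First let $V\ge J/n$. Then $|\log(R/(nV))|<\delta$, and in both cases

$$
|\log(l/R)-\log(x/V)|\le3\delta. \tag{A.2}
$$

In case (i), $V<x$ implies $R\le l$, and (A.2) gives the required inequality between the terms. If $V\ge x$, then $\log(l/R)\le3\delta<h$. So the term of $G_\beta$ is non-positive, while that of $\Gamma_\beta$ is zero.

In case (ii), $V\ge x$ implies $R>l$, and both terms vanish. If $V<x$, use (A.2) and the fact that the term of $G_\beta$ is always at least $\log(l/R)-h$.

Since $U_i\le V_{\beta,i}$, fewer than $e^\delta J$ indices have $V<J/n$. For these indices, $1\le R<e^\delta J\le l$ and $1/J\le nV<J\le nx$. Both indicators equal one, and (A.2) holds with $3\delta+2\log J$ on the right. The additional errors sum to at most $\Delta$. ∎

**Proof of Theorem 3.2.** We take $J$ and $\Delta$ from Lemma A.1. For fixed $\delta$ we have $\Delta=o(L)$, and $E:=E(n,\delta,J)$ has high probability by (A.1).

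(a) Choose $\delta<h/3$ so small that $h':=h-3\delta$ satisfies $e^{-\theta h'}<1-\theta\eta$.

At most $l$ indices have $R_{\beta,i}\le l$. For $l<e^{2\delta}J$ this gives $G_\beta(l,h)\le l\log l<\kappa L$ when $n$ is large. For $e^{2\delta}J\le l\le k$, Lemma A.1(i) applies with some $x$ in

$$
\mathcal X:=\{e^{-j\delta}k/n:j\in\mathbb N\}\cap[J/n,1),\qquad|\mathcal X|\le L/\delta .
$$

Thus, on $E$, a selected direction has $\Gamma_\beta(x,h')>\kappa L-\Delta$ for some $x\in\mathcal X$.

Fix $\beta\notin\mathcal S$ and $x\in\mathcal X$ with $F_\beta(x)>0$. Let $\xi$ have the law of $\log(x/V_{\beta,1})$ given $V_{\beta,1}<x$. By (H2),

$$
\mathbb P(\xi>z)=\frac{F_\beta(xe^{-z})}{F_\beta(x)}\le(1+\varepsilon_n)e^{-z/\eta},\qquad z\ge0 .
$$

Therefore, for large $n$ and uniformly in $\beta$ and $x$,

$$
\mathbb Ee^{\theta\xi}=1+\theta\int_0^\infty e^{\theta z}\,\mathbb P(\xi>z)\,\mathrm dz\le\frac{1+\varepsilon_n}{1-\theta\eta}\le e^{\theta h'} .
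$$

Given $N:=\#\{i:V_{\beta,i}<x\}$, the variable $\Gamma_\beta(x,h')$ is a sum of $N$ independent copies of $\xi-h'$. It is zero if $N=0$. Markov's inequality, applied conditionally on $N$, yields for $z>0$

$$
\mathbb P(\Gamma_\beta(x,h')>z)\le\mathbb P(N\ge1)e^{-\theta z}\le nF_\beta(k/n)e^{-\theta z}.
$$

Summing over $\beta\notin\mathcal S$ and $x\in\mathcal X$, we obtain

$$
\mathbb P(\widehat{\mathcal S}(h,\kappa)\not\subseteq\mathcal S)\le\mathbb P(E^c)+\frac L\delta\,b_n\,e^{\theta\Delta}k^{-\theta\kappa}\le o(1)+k^{\tau-\theta\kappa+o(1)}\to0 .
$$

(b) Choose $\delta<h/3$ so small that (3.2) holds with $h':=h+3\delta$ in place of $h$. For $\beta\in\mathcal S$ put

$$
x_\beta:=\frac{aL}{nq_\beta},\qquad l_\beta:=\lfloor e^{-\delta}nx_\beta\rfloor .
$$

Since $aL\le nx_\beta\le k$, we have $l_\beta\le k$, and Lemma A.1(ii) applies to all pairs $(l_\beta,x_\beta)$ for large $n$. On $E$, a missed extreme direction therefore has $\Gamma_\beta(x_\beta,h')\le\kappa L+\Delta$.

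Define $\xi$ as before with $x=x_\beta$. By (H1), $\mathbb P(\xi>z)\ge(1-2\varepsilon_n)e^{-z}$, so

$$
\mathbb Ee^{-\nu\xi}=1-\nu\int_0^\infty e^{-\nu z}\,\mathbb P(\xi>z)\,\mathrm dz\le\frac1{1+\nu}+2\varepsilon_n .
$$

Let $\gamma:=1-e^{\nu h'}/(1+\nu)>0$. Since $nF_\beta(x_\beta)\ge(1-\varepsilon_n)aL$, we have uniformly in $\beta\in\mathcal S$

$$
\mathbb Ee^{-\nu\Gamma_\beta(x_\beta,h')}\le\big(1-F_\beta(x_\beta)(\gamma-o(1))\big)^n\le k^{-a\gamma+o(1)} .
$$

Markov's inequality and a union bound give

$$
\mathbb P(\widehat{\mathcal S}(h,\kappa)\not\supseteq\mathcal S)\le\mathbb P(E^c)+k^{\sigma+\nu\kappa-a\gamma+o(1)}\to0 .
$$

(c) The set is open because all inequalities are strict. Choose $t$ with $a\Psi(t)>t\sigma+(1-t)\tau$, and put

$$
w:=1-t+t\eta,\quad\theta:=\frac{t(1-\eta)}\eta,\quad\nu:=\frac{(1-t)(1-\eta)}\eta,\quad h_0:=-\frac{\log w}\theta,\quad\kappa_0:=\frac\tau\theta .
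$$

Then $1-\theta\eta=w=e^{-\theta h_0}$ and $1+\nu=w/\eta$. It follows that

$$
\frac{e^{\nu h_0}}{1+\nu}=m(t),\qquad\nu\kappa_0=\frac{(1-t)\tau}t .
$$

Hence (3.2) holds at $(h_0,\kappa_0)$. Also $0<h_0<1$, because $w<1$ and $e^{\nu h_0}<1+\nu$. Increasing $h_0$ and $\kappa_0$ slightly preserves (3.2) and gives (3.1). ∎

### A.3. Proofs of Section 4

Rule (4.1) can be applied to any direction. We first bound its error probabilities. Let $E'$ be the event $E(n_1,\log\sqrt2,g/2)$ for the validation sample. It has high probability by (A.1).

**Lemma A.2.** *There is a constant $c_0>0$ such that the following holds for large $n$.*

(a) *Under (H1), $\mathbb P(\beta\text{ is not confirmed},\,E')\le4e^{-c_0g}$ for all $\beta\in\mathcal S$.*

(b) *Under (H2), $\mathbb P(\beta\text{ is confirmed},\,E')\le4e^{-c_0g}$ for all $\beta\notin\mathcal S$.*

**Proof.** Let $V_{(1)}\le V_{(2)}\le\cdots$ be the ordered values $V_{\beta,i}$, $i\le n_1$. Then

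$$
R'_{(j)}=\#\{i\le n_1:U_i\le V_{(j)}\}\ge j .
$$

On $E'$ this forces $n_1V_{(j)}\ge g/2$ for $j\ge g$. Consequently

$$
2^{-1/2}<\frac{R'_{(j)}}{n_1V_{(j)}}<2^{1/2},\qquad j\in\{g,g^2\}. \tag{A.3}
$$

(a) Since $g^3=o(L)$, the four levels $2^{\pm1/2}j/(n_1q_\beta)$ with $j\in\{g,g^2\}$ lie in the range of (H1). The number of validation values below such a level is binomial with mean $(1+o(1))2^{\pm1/2}j$. By Chernoff's bound, outside an event of probability at most $4e^{-c_0g}$,

$$
2^{-1/2}\le n_1q_\beta V_{(j)}/j\le2^{1/2},\qquad j\in\{g,g^2\}.
$$

Together with (A.3), this gives $R'_{(g^2)}/R'_{(g)}\ge g/4$ and

$$
R'_{(g^2)}\le\frac{2g^2}{q_\beta}\le\frac{2g^2k}{aL}\le\frac k{2g}.
$$

(b) By (A.3), confirmation on $E'$ implies, for large $n$,

$$
V_{(g^2)}<k/n\qquad\text{and}\qquad V_{(g)}<8V_{(g^2)}/g .
$$

Let $z:=\sup\{x\le k/n:n_1F_\beta(x)\le2g^2\}>0$. Left continuity gives $n_1F_\beta(z)\le2g^2$.

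If $z<k/n$, then $n_1\mathbb P(V_{\beta,1}\le z)\ge2g^2$, so $\mathbb P(V_{(g^2)}>z)\le e^{-g^2/4}$. If $z=k/n$, confirmation already implies $V_{(g^2)}\le z$.

It remains to bound $\mathbb P(V_{(g)}<8z/g)$. By (H2), the expected number of validation values below $8z/g$ is at most

$$
(1+\varepsilon_n)(8/g)^{1/\eta}\,2g^2=o(g).
$$

A binomial variable with such a mean reaches $g$ with probability at most $e^{-g}$ for large $n$. ∎

**Proof of Theorem 4.2.** Fix $a'\in(c(\sigma,\tau,\eta),a)$. We have $n_2\sim n$, $k_2\sim k$ and $k_2/n_2\le k/n$. Hence the training sample satisfies Assumption H$(a',\sigma,\tau,\eta)$.

By Theorem 3.2, there are pairs $(h_1,\kappa_1)$ and $(h_2,\kappa_2)$ with $h_1<h_2$ and $\kappa_1<\kappa_2$ that both select $\mathcal S$ with high probability. For large $n$ the grid has a point in $[h_1,h_2]\times[\kappa_1,\kappa_2]$. By monotonicity, $\mathcal S$ is a candidate with high probability.

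There are at most $g^6$ witnesses, and they are independent of the validation sample. By Lemma A.2, the confirmed witnesses are exactly the witnesses in $\mathcal S$, except with probability at most

$$
\mathbb P(E'^c)+4g^6e^{-c_0g}\to0 .
$$

On these two events, the candidate $\mathcal S$ contains all confirmed witnesses. A candidate $B\not\supseteq\mathcal S$ does not, because it misses the witness of $(\mathcal S,B)$. So every candidate eligible in Step 4 contains $\mathcal S$, and the smallest one is $\mathcal S$. ∎

**Proof of Corollary 4.3.** By Lemma 2.1, (H1) holds for every $a$, and (H3) holds with $\sigma=0$ and $\tau=1$.

(a) Apply Theorem 3.2(b) with $h=1/2$, $\kappa=\nu=1$ and $a$ large. It shows that the largest candidate $A$ contains $\mathcal S$ with high probability.

In the training sample, $R_{\beta,i}\le k_2$ means $V_{\beta,i}<U_{(k_2+1)}$, and $n_2U_{(k_2+1)}/k_2\to1$ in probability. Since $F_\beta(x)/x\to q_\beta$, the number of such indices divided by $k_2$ tends to $q_\beta$ in probability. So with high probability every extreme direction has more such indices than every bias direction.

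For any candidate $B\not\supseteq\mathcal S$, the witness of $(A,B)$ then lies in $\mathcal S$. By Lemma A.2(a), all of the finitely many directions in $\mathcal S$ are confirmed with high probability. Hence no such $B$ is eligible.

(b) It suffices to verify (H2) for some $\eta\in(\alpha/\alpha',1)$. Fix $y_0\in(0,1)$ and $\beta\notin\mathcal S$. Since $u(xy_0)/u(x)\to y_0^{-1/\alpha}$ as $x\to0$, condition (4.3) and monotonicity give

$$
\limsup_{x\to0}\frac{F_\beta(xy_0)}{F_\beta(x)}\le y_0^{\alpha'/\alpha}<y_0^{1/\eta}.
$$

Thus $F_\beta(xy_0)\le y_0^{1/\eta}F_\beta(x)$ for all small $x$. For $y_0^{j+1}<y\le y_0^j$ with $j\ge0$, iteration yields

$$
F_\beta(xy)\le y_0^{j/\eta}F_\beta(x)\le y_0^{-1/\eta}y^{1/\eta}F_\beta(x).
$$

As $y_0$ can be taken arbitrarily close to one and $k/n\to0$, (H2) follows.

(c) The first claim follows from (a) and [3, Theorem 3.8]. For the second, recall from [14, Proposition 1] that $T_n(C_\beta,k)/k\to\mathbb P(\boldsymbol Z\in C_\beta)$ in probability. So (4.2) is bounded in probability for $s<s^*$. For $s=s^*$ it tends to $-\infty$ in probability, because $\widehat r>s^*$ with high probability. Hence $\widehat s_n^{\,Q}\ge s^*$ with high probability, and (b) applies. ∎

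**Proof of Example 4.4.** Put $t_n:=dn/(2k)$. We first show that $\bar F(t)\sim d/t$ uniformly in $t\ge t_n$. The lower bound follows from $\mathbb P(\max_jX_j>t)\sim d/t$.

For the upper bound, fix $\delta\in(0,1)$. If $\|\boldsymbol X\|>t$ and $\max_jX_j\le(1-\delta)t$, then $\sum_{i\ne j}X_iX_j>\delta t^2$. Since $\mathbb E[X_j\mathbf 1\{X_j\le t\}]=\log t$, Markov's inequality gives

$$
\bar F(t)\le\frac d{(1-\delta)t}+\frac{d^2\log^2t}{\delta t^2}.
$$

For $t\ge t_n$ we have $d\log^2(t)/t\le2k\log^2(n)/n\to0$, which proves the claim. In particular, $u(x)\sim d/x$ and $u(x)\ge t_n$, uniformly in $x\le k/n$.

Let $|\beta|=\ell$ and $M:=\max_{j\notin\beta}X_j$. Then $M/t_n\to0$ in probability, uniformly in $\beta$. For $t\ge t_n$,

$$
\varphi(t):=\mathbb P(W_\beta(\boldsymbol X)>t)=\mathbb E\big[(t/\ell+M)^{-\ell}\big].
$$

For $\ell=1$ we get $\varphi(t)\sim1/t$ uniformly. Since $q_\beta=1/d$, this gives (H1).

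For $\ell\ge2$, both $(t/\ell+M)^{-\ell}$ and $t/(t/\ell+M)$ decrease in $M$, so their covariance is non-negative. Therefore

$$
-\frac{t\varphi'(t)}{\varphi(t)}\ge\mathbb E\Big[\frac t{t/\ell+M}\Big]\ge\mathbb E\Big[\frac1{1/2+M/t_n}\Big]\to2 .
$$

Integrating this bound on $-\varphi'/\varphi$ from $u(x)$ to $u(xy)$ gives (H2) for every $\eta>1/2$.

Finally, by Lemma 2.1(a), at most $\sum_{j\le d}\mathbf 1\{\|\boldsymbol X\|>jt\}$ gaps exceed $t$. Hence

$$
b_n\le n\sum_{j\le d}\bar F\big(ju(k/n)\big)=O(k\log k).
$$

Together with $s^*=d\le k$, this gives (H3). ∎

### A.4. Proofs of Section 5

**Proof of Theorem 5.1.** Suppose first that $\sigma,\tau>0$, and write $c=c(\sigma,\tau,\eta)$.

*Step 1: two Poisson processes.* By Lemma 2.3, the infimum in (1.2) is attained at some $t\in(0,1)$. Put $\mu:=m(t)<1$ and $D(z):=D(z,\mu)$. The functions $D(z)-\Psi(z)$ and $z\sigma+(1-z)\tau-c\Psi(z)$ are non-negative and vanish at $z=t$. Hence

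$$
cD(t)=t\sigma+(1-t)\tau,\qquad cD'(t)=\sigma-\tau. \tag{A.4}
$$

Choose $a'\in(a,c)$, put $\varrho:=a'/c$, and fix $0<\zeta<(1-\varrho)\min(\sigma,\tau)$. Define

$$
\lambda:=a'L,\qquad M_1:=\lceil k^{\varrho\sigma+\zeta}\rceil,\qquad M_0:=\lceil k^{\varrho\tau+\zeta}\rceil,\qquad M:=M_0+M_1 .
$$

Then $M_1=o(k^\sigma)$, $M_0\lambda=o(k^\tau)$ and $M\lambda=o(k)$.

Let $\phi_1:=1$ and $\phi_0:=f_\mu$. For $i=0,1$, let $Q_i$ be the law of a Poisson process on $(0,1)$ with intensity $\lambda\phi_i$. The likelihood ratio formula for Poisson processes (see [12]) gives

$$
\int\mathrm dQ_1^{\,z}\,\mathrm dQ_0^{\,1-z}=e^{-\lambda D(z)},\qquad 0<z<1 .
$$

Consider the probability measure $\mathrm d\widetilde Q:=e^{\lambda D(t)}\mathrm dQ_1^{\,t}\,\mathrm dQ_0^{\,1-t}$ and the variable

$$
\Lambda:=\log\frac{M_1\,\mathrm dQ_1}{M_0\,\mathrm dQ_0}.
$$

Differentiating the logarithm of the integral in $z$ gives the first two cumulants of $\Lambda$ under $\widetilde Q$. The mean is $\log(M_1/M_0)-\lambda D'(t)$, which is $o(1)$ by (A.4). The variance is $-\lambda D''(t)=O(L)$. Jensen's inequality and (A.4) now yield

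$$
I_n:=\int\min(M_1\,\mathrm dQ_1,M_0\,\mathrm dQ_0)\ge M_1^tM_0^{1-t}e^{-\lambda D(t)}\,\mathbb E_{\widetilde Q}\,e^{-|\Lambda|}\ge k^\zeta e^{-O(\sqrt L)}\to\infty. \tag{A.5}
$$

*Step 2: the number of processes of each type cannot be recovered.* Let $\omega_1,\dots,\omega_M$ be independent Bernoulli$(M_1/M)$ variables. Given $\omega$, we observe independent processes $\Pi_j\sim Q_{\omega_j}$.

Under the posterior, the $\omega_j$ are independent Bernoulli variables with parameters $\widehat\omega_j:=\mathbb P(\omega_j=1\mid\Pi_j)$. Put $v:=\sum_j\widehat\omega_j(1-\widehat\omega_j)$. This is a sum of independent variables in $[0,1]$, so $\operatorname{Var}v\le\mathbb Ev$. Moreover,

$$
\mathbb Ev=\int\frac{M_1\,\mathrm dQ_1\cdot M_0\,\mathrm dQ_0}{M_1\,\mathrm dQ_1+M_0\,\mathrm dQ_0}\ge\frac{I_n}2 .
$$

By (A.5), $v\to\infty$ in probability. By Fourier inversion, every atom of the posterior law of $\sum_j\omega_j$ is at most

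$$
\frac1{2\pi}\int_{-\pi}^\pi\prod_j\big|1-\widehat\omega_j+\widehat\omega_je^{\mathrm iz}\big|\,\mathrm dz\le\frac1{2\pi}\int_{-\pi}^\pi e^{-v(1-\cos z)}\,\mathrm dz .
$$

The right side is bounded by one and tends to zero in probability. So every estimator, randomized or not, equals $1+\sum_j\omega_j$ with probability tending to zero under the prior.

*Step 3: regularly varying distributions.* Since $2^d\ge k$, there are distinct directions $\beta_0,\dots,\beta_M$ for large $n$. Put $u_0:=(a/a')^{1/2}n/k$ and define a distribution $P_\omega$ as follows.

- For $j=1,\dots,M$ and $y\in(0,1)$, let $\boldsymbol X=(u_0/y)\boldsymbol e(\beta_j)$ with probability $(\lambda/n)\phi_{\omega_j}(y)\,\mathrm dy$. These cases have total probability $p_\omega\le M\lambda/n\to0$.
- With probability $1-p_\omega$, let $\boldsymbol X=Y\boldsymbol e(\beta_0)$, where $Y$ is Pareto$(1)$.

This distribution is regularly varying with $\alpha=1$ and has a continuous norm. We have $W_\beta(z\boldsymbol e(\beta'))=z\mathbf 1\{\beta=\beta'\}$. Therefore

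$$
\mathcal S=\{\beta_0\}\cup\{\beta_j:\omega_j=1\},\qquad s^*=1+\sum_j\omega_j .
$$

For $z\ge1$, the first part contributes at most $M\lambda/(kz)$ to $\bar F(z)$. Hence $\bar F(z)\sim1/z$ and $u(x)\sim1/x$, uniformly in $z\ge1$, $x\in(0,1)$ and $\omega$. In particular, $u(k/n)\ge u_0$ for large $n$. For $x\le k/n$ we obtain

$$
F_{\beta_0}(x)=\frac{1-p_\omega}{u(x)},\qquad
F_{\beta_j}(x)=\begin{cases}(\lambda/n)\,u_0/u(x),&\omega_j=1,\\[2pt](\lambda\mu/n)\,(u_0/u(x))^{1/\eta},&\omega_j=0.\end{cases}
$$

All other $F_\beta$ vanish. It follows that $q_{\beta_0}\to1$ and that $q_{\beta_j}\sim\sqrt{aa'}\,L/k$ when $\omega_j=1$. So (H1) and (H2) hold uniformly in $\omega$.

Condition (H3) holds on the set $\Omega_n$ of those $\omega$ with at most $2M_1$ ones and at most $2M_0$ zeros. The prior probability of $\Omega_n$ tends to one.

*Step 4: reduction to Step 2.* The number of observations off the ray through $\boldsymbol e(\beta_0)$ is $\operatorname{Bin}(n,p_\omega)$. By [2], this law is within total variation distance $p_\omega$ of the Poisson law with the same mean. The $y$-values on the other $M$ rays can therefore be coupled with $(\Pi_1,\dots,\Pi_M)$, with failure probability at most $p_\omega$.

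The full sample is obtained from these values by adding independent copies of $Y\boldsymbol e(\beta_0)$ and permuting at random. This operation does not depend on $\omega$. By Step 2, the prior average of $P_\omega^{\otimes n}(\widehat s_n=s^*)$ tends to zero. Hence this probability tends to zero along some sequence $\omega^{(n)}\in\Omega_n$.

*Step 5: the case $\sigma\tau=0$.* For $j\in\mathbb N$ put $\sigma_j:=\max(\sigma,1/j)$ and $\tau_j:=\max(\tau,1/j)$. Then $c(\sigma_j,\tau_j,\eta)>a$, so Steps 1–4 give a sequence of distributions for each $j$.

Let $j_n\to\infty$ so slowly that the $n$-th distribution of the $j_n$-th sequence satisfies (H1)–(H3) for $(a,\sigma_{j_n},\tau_{j_n},\eta)$ with error at most $1/j_n$, and has success probability at most $1/j_n$. This diagonal sequence satisfies Assumption H$(a,\sigma,\tau,\eta)$ with $\varepsilon_n=2/j_n$. ∎

**Proof of Proposition 5.2.** In both parts, $\boldsymbol X=U^{-1}\boldsymbol e(B)$, where $U$ is uniform on $(0,1)$ and $B$ is a random direction. Since $\pi(y\boldsymbol e(\beta))=\boldsymbol e(\beta)$ for $y\ge1$, the count $T_n(C_\beta,k)$ is the number of labels $\beta$ among the $k$ smallest $U_i$. Given $U_{(k+1)}=x$, the counts are multinomial with probabilities $F_\beta(x)/x$. Also $nU_{(k+1)}/k=1+O_{\mathbb P}(k^{-1/2})$.

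(a) Given $U$, let $B$ equal $\{1\}$, $\{2\}$ and $\{1,2\}$ with probabilities $1-U$, $10U/11$ and $U/11$. Then $s^*=1$, and (4.3) holds with $\alpha'=2$.

Put $w_n:=k^2/(22n)$, so that $w_n/L\to\infty$. With high probability $\widehat r=3$. In probability,

$$
T_1/k\to1,\qquad T_2/w_n\to10,\qquad T_3/w_n\to1 .
$$

We compare $s=2$ with $s=1$, using the definitions of the criteria in [3].

- The QAIC changes by $1+\log(40/121)+o_{\mathbb P}(1)$, which has a negative limit.
- The multinomial log-likelihood increases by $w_n\{10\log(20/11)+\log(2/11)+o_{\mathbb P}(1)\}$, and the constant in braces is positive. The penalties of AIC, BICU and BICL change by only $O_{\mathbb P}(L)$.
- The MSEIC equals $4$ at $s=2$. At $s=1$ it equals $2+(T_2-T_3)^2/(T_2+T_3)$, which tends to infinity.

So all five criteria prefer $s=2$ to $s=1$ with high probability.

(b) Let $B\in\{\{1\},\{2\}\}$. For the first distribution let $\mathbb P(B=\{2\}\mid U)=q_n$. For the second let it be $2q_n\min(nU/k,2)$. For $x\le2k/n$, the function $F_{\{2\}}(x)$ equals $q_nx$ and $q_nx^2n/k$, respectively, and $F_{\{1\}}(x)=x-F_{\{2\}}(x)$. This gives Assumption H and the stated values of $s^*$.

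The law of $U_{(k+1)}$ is the same in both cases. Given $U_{(k+1)}=x\le2k/n$, the count of $\{2\}$ is $\operatorname{Bin}(k,q_n)$ or $\operatorname{Bin}(k,q_nnx/k)$, and it determines the other counts. The Kullback–Leibler divergence of the second law from the first is at most

$$
\frac{kq_n(nx/k-1)^2}{1-q_n}.
$$

At $x=U_{(k+1)}$ this is $O_{\mathbb P}(q_n)$. Pinsker's inequality and bounded convergence complete the proof. ∎

## References

[1] Abbe, E. and Sandon, C. (2015). Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. *Proc. 56th IEEE FOCS*, 670–688.

[2] Barbour, A. D. and Hall, P. (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* **95**, 473–480.

[3] Butsch, L. and Fasen-Hartmann, V. (2025). Information criteria for the number of directions of extremes in high-dimensional data. *Electron. J. Stat.* **19**, 5695–5740. arXiv:2409.10174.

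[4] Butsch, L. and Fasen-Hartmann, V. (2026). Statistical inference for extremal directions in high-dimensional spaces. arXiv:2603.26618.

[5] Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Ann. Statist.* **46**, 1837–1875.

[6] Chen, L., Oesting, M. and Zhou, C. (2025). Clustering tails in high dimension. arXiv:2506.19414.

[7] Chiapino, M., Sabourin, A. and Segers, J. (2019). Identifying groups of variables with the potential of being large simultaneously. *Extremes* **22**, 193–222.

[8] Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.

[9] Goix, N., Sabourin, A. and Clémençon, S. (2017). Sparse representation of multivariate extremes with applications to anomaly detection. *J. Multivariate Anal.* **161**, 12–31.

[10] Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. *Ann. Statist.* **3**, 1163–1174.

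[11] Ledford, A. W. and Tawn, J. A. (1996). Statistics for near independence in multivariate extreme values. *Biometrika* **83**, 169–187.

[12] Leskelä, L. (2024). Information divergences and likelihood ratios of Poisson processes and point patterns. arXiv:2404.00294.

[13] Meyer, N. and Wintenberger, O. (2021). Sparse regular variation. *Adv. in Appl. Probab.* **53**, 1115–1148.

[14] Meyer, N. and Wintenberger, O. (2024). Multivariate sparse clustering for extremes. *J. Amer. Statist. Assoc.* **119**, 1911–1922.

[15] Mourahib, A., Kiriliouk, A. and Segers, J. (2026). A penalized least-squares estimator for extreme-value models with multiple extreme directions. *Comput. Statist. Data Anal.*

[16] Resnick, S. I. (2002). Hidden regular variation, second order regular variation and asymptotic independence. *Extremes* **5**, 303–336.

[17] Simpson, E. S., Wadsworth, J. L. and Tawn, J. A. (2020). Determining the dependence structure of multivariate extremes. *Biometrika* **107**, 513–532.

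[18] Wellner, J. A. (1978). Limit theorems for the ratio of the empirical distribution function to the true distribution function. *Z. Wahrsch. Verw. Gebiete* **45**, 73–88.
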